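# Dyson Brownian motion at a moving boundary: a universal hard edge set by the absorption rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Dyson Brownian particles of the unitary class, started from distinct points and conditioned to stay below a smooth moving boundary up to time $t$. Let $h$ be the absorption rate at time $t$. We prove that when $h\gg A^2$, the limiting statistics near the boundary depend on the boundary and on the initial condition only through $h$. Here $A$ is an explicit inverse length, of order $\sqrt{N/t}$ for data on the natural scale. The distances to the boundary, multiplied by $\sqrt{2h}$, converge to Borodin's hard edge process with $\theta=1/2$. For $h^{-1/2}\ll x\ll h/A^3$, the number of particles within distance $x$ is asymptotic to $\frac{3\sqrt3}{2\pi}(hx^2/2)^{1/3}$. We verify the hypothesis as $N\to\infty$ for an explicit class of boundaries at finite time. We also verify it at large time for every boundary $W\sqrt\tau$ with $W\le(2-\delta)\sqrt N$, $\delta>0$ fixed. In that case the survival exponent is, up to a constant, the cube of the amplitude of the density at the edge.

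## I. Introduction

The probability that a Brownian particle stays below the boundary $g(\tau)=W\sqrt\tau$ decays with an exponent that depends on $W$ [1]. Gautié, Le Doussal, Majumdar and Schehr [2] studied the same problem for the Dyson Brownian motion (DBM)

$$d\lambda_i=dB_i+\sum_{j\ne i}\frac{d\tau}{\lambda_i-\lambda_j},\qquad \lambda_1>\dots>\lambda_N .$$

Two of their results concern us here.

(i) *The exponent.* The survival probability decays as $S(t)\sim t^{-\beta_c(N,W)}$, with

$$\beta_c(N,W)=\sum_{k=0}^{N-1}\epsilon_k(W)-\frac{N(N-1)}4 .$$

The $\epsilon_k(W)$ are the Dirichlet eigenvalues of $-\frac12\partial_X^2+\frac18X^2-\frac14$ on $(-\infty,W)$.

(ii) *The survivors.* For $W=0$ and $t\to\infty$, the distances to the wall, in units of $\sqrt t$, have a density proportional to

$$\prod_i x_ie^{-x_i^2/2}\prod_{i<j}(x_j-x_i)(x_j^2-x_i^2).\tag{1}$$

This is a biorthogonal ensemble [3, 4] with parameter $\theta=1/2$. Its density at large $N$ diverges as $x^{-1/3}$ at the wall. By Borodin's theorem [4], the points $Nx_i/\sqrt2$ converge to the determinantal process $\xi_1<\xi_2<\cdots$ with kernel

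$$\mathcal K(x,x')=2\sum_{j,k\ge0}\frac{(-1)^{j+k}\,x^{2k+1}\,x'^{\,j}}{k!\,(2k+1)!\;j!\,\Gamma(1+j/2)\,(2k+j+2)} .\tag{2}$$

Formula (1) relies on the reflection symmetry of a fixed wall and on the limit $t\to\infty$. In general the law contains an additional many-body factor. The universality theorems for biorthogonal ensembles, such as [5, 6], concern analytic one-body potentials and do not apply. Other conditionings give other edges. A constraint imposed at a single time produces an $x^{-1/2}$ divergence [7], and paths observed in the middle of the constrained interval lead to different processes again [8, 9].

We ask how (i) and (ii) are related. **Can the rate at which the gas is being absorbed be read from one snapshot of the survivors, and does the edge remember anything else about the boundary?** We show that when the boundary presses on the gas, the edge records this rate and nothing else.

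Let $g$ be a smooth boundary on $[t_0,t]$ and put $T=t-t_0$. Start the DBM at time $t_0$ from $g(t_0)>\ell_1>\dots>\ell_N$. Define

$$S(t)=\Pr[\lambda_1(\tau)<g(\tau)\ \ \forall\tau\in[t_0,t]],\qquad h=-S'(t)/S(t).$$

We study the distances $x_i=g(t)-\lambda_i(t)$ conditioned on survival, and we write $\mathcal N(y)=\#\{i:x_i\le y\}$. The errors are controlled by the inverse length

$$A=\frac1T\max\Big\{\sqrt{NT},\ \max_i|g(t)-\ell_i|,\ \max_\tau\big|g(t)-g(\tau)+(\tau-t_0)g'(\tau)\big|\Big\}.$$

In the limits below, all the data $N,g,\ell,t_0,t$ may vary.

**Theorem 1.** *There is an absolute constant $C$ such that, for all data and all $y>0$,*

$$\Big|\,\mathbb E\sum_{j=1}^N\frac1{x_j-iy}-e^{i\pi/6}\Big(\frac{4h}{y}\Big)^{1/3}\Big|\le C\Big(A+\frac1y\Big).\tag{3}$$

*Along any sequence with $hy^2\to\infty$ and $A^3y/h\to0$,*

$$\frac{\mathcal N(y)}{(hy^2/2)^{1/3}}\longrightarrow\frac{3\sqrt3}{2\pi}\quad\text{in }L^2.\tag{4}$$

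**Theorem 2.** *Along any sequence with $h/A^2\to\infty$, one has $N\to\infty$, and for every $k$*

$$\sqrt{2h}\,(x_1,\dots,x_k)\longrightarrow(\xi_1,\dots,\xi_k)\quad\text{in law}.$$

The hypothesis has a simple meaning. At $y=1/A$, Eq. (3) gives

$$\mathbb E\sum_j\frac1{1+A^2x_j^2}=\Big(\frac h{2A^2}\Big)^{1/3}+O(1).$$

Thus $h\gg A^2$ says that the density near the boundary is much larger than $A$. The next result gives two explicit situations where this holds.

**Theorem 3.** *Fix $\delta\in(0,1)$ and $\Lambda>0$.*

*(a) Suppose that*

$$-\Lambda\sqrt{N/T}\le g'\le(1-\delta)\sqrt{N/T},\qquad \ell_N\ge g(t)-2(1-\delta)\sqrt{NT}.$$

*Then $A\le C_\Lambda\sqrt{N/T}$, and $h\ge c_\delta N^2/T$ for large $N$, with $c_\delta>0$.*

*(b) Let $g(\tau)=W\sqrt\tau$ and $t_0>0$. Theorems 1 and 2 hold for the limit law of $x/\sqrt t$ as $t\to\infty$, with $h=\beta_c(N,W)$ and $A=\max(\sqrt N,|W|)$. If $W\le(2-\delta)\sqrt N$ and $N$ is large, then $\beta_c(N,W)\ge c_\delta NA^2$.*

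For example, take $W=2w\sqrt N$ with $w<1$ fixed. Then $\beta_c\simeq\frac{N^2}4(\mathsf b(w)-1)$, where $\mathsf b$ is the scaling function of [2]. In the integrated sense of (4), the density of survivors is

$$\frac{\sqrt3}{\pi}\Big(\frac{\beta_c(N,W)}{2tx}\Big)^{1/3},\qquad \frac{\sqrt t}N\ll x\ll\sqrt{Nt}.$$

At $W=0$ this agrees, amplitude included, with the formula found in [2].

Section II shows that the law of the survivors is (1) multiplied by a factor with a Lipschitz logarithm. It uses a coupling of the kind employed for the DBM in [10]. Section III proves Theorem 1 by loop equations, in which $h$ appears as a boundary term. Algebraic equations for the limiting resolvent are classical for the $O(n)$ model [11] and known for $\theta=1/2$ [5], and local laws were derived from loop equations in [12]. Section IV proves Theorem 2. There we condition on the outer particles, as in [13], and use a monotone comparison, in the spirit of [14]. Section V proves Theorem 3. Two computations are placed in the appendices.

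## II. Mapping to a perturbed biorthogonal ensemble

The theorems are invariant under translations and Brownian scaling. We may therefore take $t_0=0$, $t=1$ and $g(1)=0$, so that

$$\sqrt N\le A,\qquad|\ell_i|\le A,\qquad|g(\tau)-\tau g'(\tau)|\le A.\tag{5}$$

On the chamber $\mathcal C=\{0<x_1<\dots<x_N\}$ we use the two harmonic polynomials

$$\Delta(x)=\prod_{i<j}(x_j-x_i),\qquad H(x)=\prod_ix_i\prod_{i<j}(x_j^2-x_i^2).$$

We call a probability density $p$ on $\mathcal C$ *admissible*, with constant $A\ge\sqrt N$, if it has both of the forms

$$p(x)=\Delta(x)\det[q_k(x_i)]=\Delta(x)H(x)e^{U(x)},\qquad U(x)=-\tfrac12|x|^2+u(x).\tag{6}$$

Here the $q_k$ are real and continuous with Gaussian decay, and $u$ is Lipschitz with $|\partial_iu|\le A$ for each $i$. The *flux* of $p$ is

$$h=\frac12\int_{x_1=0}\partial_1p\;dx_2\cdots dx_N=\lim_{r\to0}\frac{\Pr[x_1<r]}{r^2}.\tag{7}$$

**Proposition 4.** *The law of the survivors is admissible with constant $A$, and its flux is the absorption rate.*

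We prove this in the next two subsections. Theorems 1 and 2 will then be proved for all admissible densities.

### A. Determinantal form and absorption rate

Let $q_k(\tau,\cdot)$ be the density of the distance to the boundary for one Brownian particle started at $\ell_k$ and killed on $g$. It is smooth up to the boundary and has Gaussian decay. By the Karlin–McGregor formula, $Q=\det[q_k(\tau,x_i)]$ is the density for $N$ independent particles that are also killed at collisions. The DBM is the Doob transform by $\Delta$ of Brownian motions killed at collisions [15]. Its density on the survival event is therefore a constant times $\Delta Q$. This gives the first form in (6), after normalization.

The function $Q$ vanishes on $\partial\mathcal C$ and solves

$$\partial_\tau Q=\tfrac12\nabla^2Q-g'\sum_i\partial_iQ .$$

The polynomial $\Delta$ is harmonic and translation invariant, and it vanishes on every face except $x_1=0$. Green's formula gives

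$$\frac d{d\tau}\int_{\mathcal C}\Delta Q=-\frac12\int_{x_1=0}\Delta\,\partial_1Q .$$

Hence $-S'/S$ equals the flux (7).

### B. Time inversion and the Lipschitz bound

At time 1 we have $Q(x)=(2\pi)^{-N/2}e^{-|x+\ell|^2/2}P(x)$. Here $P(x)>0$ is the probability that independent Brownian bridges from $\ell_i$ to $-x_i$ avoid each other and the boundary.

Put $s=(1-\tau)/\tau$ and write the bridges as $(1-\tau)\ell_i-\tau x_i-\tau B_i(s)$. Their distances to the boundary, divided by $\tau$, are

$$Y_i(s)=x_i+B_i(s)+\gamma(s)-s\ell_i,\qquad\gamma(s)=g(\tau)/\tau .$$

We have $\gamma(0)=0$ and $\gamma'(s)=g(\tau)-\tau g'(\tau)$, so $|\gamma'|\le A$ by (5).

Now $P(x)$ is the probability that $Y$ never leaves $\mathcal C$. As $s\to\infty$, $Y(s)/s$ converges in every $L^n$ to the point $v=(g(0)-\ell_i)_i\in\mathcal C$. Since $H$ is homogeneous,

$$P(x)=\lim_{s_1\to\infty}\frac{\mathbb E\big[H(Y(s_1));\ Y\in\mathcal C\text{ on }[0,s_1]\big]}{H(s_1v)} .$$

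We remove the drift by the Cameron–Martin formula and then take the Doob transform by $H$. The transformed process solves $dX=dB+\nabla\ln H(X)\,ds$ and never leaves $\mathcal C$ [15]. With constants $c(s_1)$ independent of $x$, this gives

$$Q(x)=H(x)\,e^{-|x|^2/2}\lim_{s_1\to\infty}c(s_1)\,\mathbb E_x\,e^{\Phi(X)},\tag{8}$$

$$\Phi(X)=\int_0^{s_1}\gamma'\,d\Big(\sum_iX_i\Big)-\ell\cdot X(s_1).$$

Let $\hat x\ge x$ coordinatewise, and run $\hat X$ and $X$ from these points with the same noise. The difference $D=\hat X-X$ solves the linear equation $D'=G(s)D$, where $G(s)$ is the average of the Hessian of $\ln H$ over the segment from $X(s)$ to $\hat X(s)$.

The off-diagonal entries of this Hessian are $(x_i-x_j)^{-2}-(x_i+x_j)^{-2}>0$. Its column sums are the partial derivatives of $\sum_ix_i^{-1}+2\sum_{i<j}(x_i+x_j)^{-1}$, so they are negative. It follows that $D\ge0$ at all times, and that $d(s)=\sum_iD_i(s)$ is nonincreasing. Consequently

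$$|\Phi(\hat X)-\Phi(X)|\le A\,[d(0)-d(s_1)]+A\,d(s_1)=A\sum_i(\hat x_i-x_i).$$

The logarithm of the limit in (8) obeys the same bound. Up to an additive constant it is the function $u$ of (6). This proves Proposition 4. ∎

## III. Density near the boundary

Let $p$ be admissible and fix $y>0$. In this section $C$ and the implied constants are absolute. Set

$$w_j=\frac1{x_j-iy},\qquad m=\sum_jw_j=a+ib,\qquad\eta=A+\frac1y .$$

Each $w_j$ lies in the first quadrant and satisfies $|w_j|\le1/y$. Hence $\sum|w_j|\le\sqrt2\,|m|$ and $\sum|w_j|^2\le\sqrt2\,|m|/y$. We also have $N\le\eta^2$.

### A. Loop equations

Write $\partial_i\ln p=2L_i+K_i+U_i$, where

$$L_i=\sum_{j\ne i}\frac1{x_i-x_j},\qquad K_i=\frac1{x_i}+\sum_{j\ne i}\frac1{x_i+x_j},\qquad U_i=\partial_iU .$$

Note that $|U_i|\le A+x_i$ and $0<x_iK_i\le N$.

We use three vector fields $v$. For each of them, $\Delta Hv$ is smooth on $\overline{\mathcal C}$, grows polynomially and vanishes on the faces $x_j=x_{j+1}$. The divergence theorem then gives

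$$\mathbb E\sum_i\big[\partial_iv_i+v_i(2L_i+K_i+U_i)\big]=-\int_{x_1=0}p\,v_1 .\tag{9}$$

**The quadratic equation.** Take $v_i=\operatorname{Re}w_i$. The boundary term vanishes. We have $w_i-w_j=-(x_i-x_j)w_iw_j$ and $w_i+\bar w_j=(x_i+x_j)w_i\bar w_j$. Symmetrizing the double sums gives

$$2\sum_iv_iL_i=-(a^2-b^2)+O(|m|/y),\qquad\sum_iv_iK_i=\tfrac12(a^2+b^2)+O(|m|/y).$$

Also $\sum|\partial_iv_i|=O(|m|/y)$ and $\sum|v_iU_i|\le Aa+N$. Therefore

$$|\mathbb E(a^2-3b^2)|\le C\eta\,\mathbb E(|m|+\eta).\tag{10}$$

**An auxiliary bound.** Let $\chi(x)=y^2/(x^2+y^2)$, and take $v_i=\chi_i:=\chi(x_i)=y\operatorname{Im}w_i$. The boundary term again vanishes. We have

$$\sum_i\chi_i=yb,\qquad|\chi'|\le\frac\chi y,\qquad x\chi\le y,\qquad 2\sum_i\chi_iL_i=-y\operatorname{Im}\sum_{i\ne j}w_iw_j .$$

Solving (9) for the term containing $K_i$ gives

$$\mathbb E\sum_i\chi_iK_i\le Cy\,\mathbb E(|m|+\eta)^2.\tag{11}$$

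**The cubic equation.** Take $v_i=\chi_iK_i$. This is allowed because $\Delta HK_i=\Delta\,\partial_iH-H\,\partial_i\Delta$. On the face $x_1=0$ we have $pv_1=\partial_1p$, so the boundary term is $-2h$. Equation (9) becomes

$$\mathbb E\sum_i\big[\chi_iV_i+(\chi'(x_i)+\chi_iU_i)K_i\big]=-2h,\qquad V_i=\frac{\partial_i^2H}H-\frac{\partial_i^2\Delta}\Delta .\tag{12}$$

In Appendix A we show that

$$\sum_i\chi_iV_i=-y\,b\,|m|^2+O(|m|^2).\tag{13}$$

The other terms in (12) are bounded in absolute value by $\eta\sum\chi_iK_i+Nyb$. Using (11), we obtain

$$\big|\,\mathbb E(b|m|^2)-2h/y\,\big|\le C\eta\,\mathbb E(|m|+\eta)^2.\tag{14}$$

### B. Fluctuations

In Appendix B we show that $\mathcal N(r)$ is distributed as a sum of independent Bernoulli variables. With $n(r)=\mathbb E\mathcal N(r)$, this gives

$$\operatorname{Var}\mathcal N(r)\le n(r),\qquad\|\mathcal N(r)-n(r)\|_4\le C\big(1+\sqrt{n(r)}\big).\tag{15}$$

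Write $\mathbb Em=a_0+ib_0$ and $R=|\mathbb Em|$. We have

$$m=\int_0^\infty\frac{\mathcal N(r)\,dr}{(r-iy)^2},\qquad\int_0^\infty\frac{n(r)\,dr}{r^2+y^2}\le2\,\mathbb E\sum_j|w_j|\le2(a_0+b_0)\le3R .$$

The Minkowski and Cauchy–Schwarz inequalities then give

$$\sigma^2:=\|m-\mathbb Em\|_4^2\le C\Big(\frac Ry+\frac1{y^2}\Big)\le C\eta(R+\eta).\tag{16}$$

### C. Proof of Theorem 1

Expand the polynomials in (10) and (14) around $\mathbb Em$. The linear terms have mean zero. The remainders are $O(\sigma^2)$ and $O(R\sigma^2+\sigma^3)$ respectively. By (16),

$$|a_0^2-3b_0^2|\le C\eta(R+\eta),\qquad|b_0R^2-2h/y|\le C\eta(R+\eta)^2.$$

If $R\le\eta$, the second bound gives $h/y\le C\eta^3$, and (3) follows.

Suppose that $R>\eta$. Since $a_0+\sqrt3\,b_0\ge R$, the first bound gives $a_0-\sqrt3\,b_0=O(\eta)$. Thus $\mathbb Em=e^{i\pi/6}R+O(\eta)$. The second bound becomes $R^3=4h/y+O(\eta R^2)$, whence $R=(4h/y)^{1/3}+O(\eta)$. This proves (3).

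For (4), consider the measures $\nu=(hy^2/2)^{-1/3}\,\mathbb E\sum_j\delta_{x_j/y}$. Applying (3) at $sy$ shows that, for every $s>0$,

$$\int\frac{s\,\nu(dx)}{x^2+s^2}\longrightarrow s^{-1/3}=\int_0^\infty\frac s{x^2+s^2}\,\frac{\sqrt3}\pi\,x^{-1/3}\,dx .$$

By the continuity theorem for Stieltjes transforms in the variable $x^2$, we get $\nu[0,1]\to3\sqrt3/(2\pi)$. The variance bound in (15) gives convergence in $L^2$. ∎

## IV. Statistics at the hard edge

We now prove Theorem 2 by comparison with the ensemble (1). We use the Holley–Preston criterion [16]: if two probability densities on $\mathbb R^n$ satisfy

$$f_1(z\vee z')\,f_2(z\wedge z')\ge f_1(z)\,f_2(z')\qquad\text{for all }z,z',\tag{17}$$

then $f_1$ stochastically dominates $f_2$. Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Condition (17) can be checked factor by factor. It holds with $f_1=f_2$ for any log-concave function of a difference $z_j-z_i$. In particular it holds for $(z_j-z_i)_+$ and, on the positive half-line, for $(z_j^2-z_i^2)_+$.

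### A. The reference ensemble

Tildes refer to the ensemble (1) with the same $N$. It is admissible, with $q_k\propto x^{2k-1}e^{-x^2/2}$, constant $u$ and $\tilde A=\sqrt N$. Equation (12) also holds with $\chi\equiv1$. Since $\sum V_i=0$ and $\sum x_iK_i=N(N+1)/2$, it gives $\tilde h=N(N+1)/4$.

Set $z_j=\sqrt{2h}\,x_j$ and $\tilde z_j=\sqrt{2\tilde h}\,\tilde x_j$, with the two systems independent.

The points $\tilde x_j^2/2$ form the biorthogonal Laguerre ensemble with weight $e^{-x}$ and $\theta=1/2$. By Theorems 4.4 and 4.5 of [4], the correlation functions of the $\tilde z_j$ converge as $N\to\infty$ to those of the kernel (2). The kernels converge uniformly on bounded sets, including at the origin. Indeed, the bound $\Gamma(N+2i+2)/(N-k-1)!\le N^k(3N)^{2i+2}$ for $i,k<N$ dominates the series (4.4) of [4] term by term. Hence

$$(\tilde z_1,\dots,\tilde z_k)\to(\xi_1,\dots,\xi_k)\quad\text{in law}.\tag{18}$$

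### B. The outer particles

Let $\alpha=A/\sqrt h\to0$. If $r\to\infty$ and $\alpha^3r\to0$, then (4), (3) and (16) give, in probability,

$$\#\{j:z_j\le r\}\sim c_0r^{2/3},\qquad\Big|\sum_j\frac1{z_j-ir}\Big|\sim\Big(\frac2r\Big)^{1/3},\qquad c_0=\frac{3\sqrt3}{2^{5/3}\pi}.\tag{19}$$

In particular $N\to\infty$. So $\tilde\alpha=2/\sqrt{N+1}\to0$, and (19) also applies to the reference ensemble.

Choose integers $M\to\infty$ so slowly that $M^{5/2}(\alpha+\tilde\alpha)\to0$. Fix $\kappa\in(1,2)$ and an integer $J\ge4$, to be chosen in terms of $\kappa$. With probability tending to one, both systems satisfy

$$\kappa^{-1/2}\le\frac{z_j}{(j/c_0)^{3/2}}\le\kappa^{1/2}\quad(M<j\le JM),\qquad\sum_{j>JM}\frac1{z_j}\le\frac C{\sqrt{JM}},\tag{20}$$

with $C$ absolute. The first property follows from (19) and the monotonicity of the counting function. For the second, take $r=\frac12(JM/c_0)^{3/2}$ in (19) and use $1/z\le2\operatorname{Re}(z-ir)^{-1}$ for $z\ge r$.

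We condition both systems on their particles of index $j>M$, and assume (20).

### C. Comparison of the inner particles

By (20), $x_{M+1}\le CM^{3/2}/\sqrt h\to0$. As the first $M$ particles move, $U$ therefore changes by at most

$$Mx_{M+1}(A+x_{M+1})=O(M^{5/2}\alpha)\to0 .$$

Up to a vanishing error in total variation, their conditional density is thus proportional to

$$\Delta(z_1,\dots,z_M)\,H(z_1,\dots,z_M)\prod_{i\le M}\omega(z_i),\qquad\omega(z)=\prod_{j>M}\Big(1-\frac z{z_j}\Big)_+\Big(1-\frac{z^2}{z_j^2}\Big)_+ .\tag{21}$$

The same holds for the reference system, with a weight $\tilde\omega$. Define

$$f(z)=-z\frac{\omega'(z)}{\omega(z)}=\sum_{j>M}\phi(z/z_j),\qquad\phi(r)=\frac r{1-r}+\frac{2r^2}{1-r^2},$$

with $\phi=\infty$ on $[1,\infty)$, and define $\tilde f$ in the same way. We have $\phi'\ge1$ on $[0,1)$, and $\phi(r)\le4r$ on $[0,\frac12]$. We claim that for $J$ large enough,

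$$f(z)\le\tilde f(\kappa^2z)\qquad\text{for all }z>0.\tag{22}$$

We may assume that the right side is finite. Then $z<z_{M+1}$, because $\tilde z_{M+1}\le\kappa z_{M+1}$.

For $M<j\le JM$ we have $\tilde z_j\le\kappa z_j$. These terms of $f(z)$ therefore add up to at most $\tilde f(\kappa z)$. For $j>JM$ we have $z/z_j\le\frac12$, so these terms add up to at most $4Cz/\sqrt{JM}$. On the other hand,

$$\tilde f(\kappa^2z)-\tilde f(\kappa z)\ge(\kappa-1)z\sum_{M<j\le2M}\frac1{\tilde z_j}\ge\frac{c\,(\kappa-1)z}{\sqrt M},$$

with $c>0$ absolute. Taking $\sqrt J\ge4C/(c(\kappa-1))$ proves (22).

Since $\Delta H$ is homogeneous, the points $\tilde z_i/\kappa^2$ have the law (21) with weight $\tilde\omega(\kappa^2z)$, again up to a vanishing error. By (22), this weight vanishes wherever $\omega$ does, and the ratio $\tilde\omega(\kappa^2z)/\omega(z)$ is nonincreasing. So (17) holds, and the law with weight $\omega$ dominates.

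The same argument applies with the two systems exchanged. Averaging over the outer particles, we find for all $r_1,\dots,r_k>0$

$$\Pr[\tilde z_i>\kappa^2r_i,\ i\le k]-o(1)\le\Pr[z_i>r_i,\ i\le k]\le\Pr[\tilde z_i>\kappa^{-2}r_i,\ i\le k]+o(1).$$

We apply (18) and then let $\kappa\downarrow1$. The laws of the $\xi_i$ have no atoms, so Theorem 2 follows. ∎

## V. The square-root boundary and comparison with other boundaries

### A. Proof of Theorem 3(b)

Fix $N$, $W$, $t_0$ and $\ell$. The fermionic expansion of the propagator [2, Secs. II and IV] gives

$$S(t)=\sum_{\vec k}c_{\vec k}\,(t/t_0)^{-E_{\vec k}+N(N-1)/4}.$$

The $E_{\vec k}$ are the sums of $N$ distinct levels $\epsilon_k(W)$. The ground state is simple and isolated, and its coefficient is positive. Termwise differentiation gives $th\to\beta_c(N,W)$.

The normalized quantum propagator converges to the ground state in $L^2$. Its multiplier $\Delta(X)e^{-|X|^2/4}$ is also in $L^2$, so the law of $x/\sqrt t$ converges in total variation. From the definition of $A$, we have $A\sqrt t\to\max(\sqrt N,|W|)$.

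Thus (3) passes to the limit. So do (4) and Theorem 2, by choosing $t$ large enough for each member of the sequence.

It remains to bound $\beta_c$ from below. For $W\le0$ and $x\ge0$ we have $(W-x)^2\ge W^2+x^2$. By the min-max principle, $\epsilon_k(W)\ge W^2/8+\epsilon_k(0)$, so

$$\beta_c(N,W)\ge\frac{NW^2}8+\frac{N(N+1)}4 .$$

For $0\le W\le(2-\delta)\sqrt N$, domain monotonicity gives $\beta_c(N,W)\ge\beta_c(N,(2-\delta)\sqrt N)$. By Weyl's law, the right side is asymptotic to its semiclassical value $\frac{N^2}4(\mathsf b(1-\delta/2)-1)$, computed in [2, Sec. III D]. This is positive, because the wall removes part of the classically occupied region. ∎

### B. Proof of Theorem 3(a)

The bound on $A$ is immediate. For the bound on $h$ we prove a more general statement.

**Lemma 5.** *Let $g_*(\tau)=x_*+W\sqrt{\tau-t_0}$ with $x_*<\ell_N$. If $g_*\le g$ on $[t_0,t]$ and $g_*(t)=g(t)$, then $h\ge\beta_c(N,W)/T$.*

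*Proof.* The conditioned law of $\lambda(t)$ is stochastically increasing in the starting points and in the boundary. To see this, impose the constraints only on a finite grid of times. The density of the sampled paths is a product of Gaussian kernels, indicators of the ordering, indicators of the boundary constraint, and a final Vandermonde factor. Each factor satisfies (17) when the data are ordered. The laws converge as the grid is refined, since Brownian paths almost surely do not touch these constraints without crossing them.

Now start a second DBM at time $t_0+\varepsilon$ from the points $x_*+\sqrt\varepsilon\,(W-i)$, and condition it to stay below $g_*$. Let $x_1^\varepsilon$ be its smallest distance at time $t$, and let $h_\varepsilon$ be its absorption rate. By Brownian scaling and Section V A, $h_\varepsilon\to\beta_c(N,W)/T$ as $\varepsilon\to0$.

Let $\pi_\varepsilon$ be the conditioned probability that the original particles lie above these starting points at time $t_0+\varepsilon$. Since $x_*<\ell_N$, continuity of the paths gives $\pi_\varepsilon\to1$. The Markov property and monotonicity give

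$$\Pr[x_1<r]\ge\pi_\varepsilon\Pr[x_1^\varepsilon<r].$$

Dividing by $r^2$ and using (7), we get $h\ge\pi_\varepsilon h_\varepsilon$. Now let $\varepsilon\to0$. ∎

Under the assumptions of part (a), take $W=(2-\delta)\sqrt N$ and $x_*=g(t)-W\sqrt T$. Then $x_*<\ell_N$. Also $g_*'\ge(1-\delta/2)\sqrt{N/T}\ge g'$ and $g_*(t)=g(t)$, so $g_*\le g$. Lemma 5 and part (b) give $h\ge c_\delta N^2/T$. ∎

## VI. Conclusion

The biorthogonal edge found in [2] for a fixed wall occurs for every smooth boundary and every initial condition with $h\gg A^2$. Its only parameter is the instantaneous absorption rate. By (4), that rate can be estimated consistently by counting particles in a single surviving configuration. For the square-root boundary in this regime, this gives the survival exponent $\beta_c(N,W)$ a static meaning.

We do not claim that the condition $h\gg A^2$ is necessary. Near $W=2\sqrt N$ it requires $\beta_c\gg N$, so the crossover to the soft edge is not covered. The proofs are also restricted to the unitary class, where the DBM is a Doob transform of independent Brownian motions.

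## Appendix A: Proof of Eq. (13)

Let $\varphi[\,\cdots]$ denote divided differences, and let $e_k$ be the elementary symmetric polynomials. Expanding the derivatives of $\Delta$ gives

$$\sum_i\varphi(x_i)\frac{\partial_i\Delta}\Delta=\sum_{i<j}\varphi[x_i,x_j],\qquad\sum_i\varphi(x_i)\frac{\partial_i^2\Delta}\Delta=2\sum_{i<j<k}\varphi[x_i,x_j,x_k].$$

The second divided difference of $1/(x-iy)$ is $w_iw_jw_k$. Hence

$$\sum_i\chi_i\frac{\partial_i^2\Delta}\Delta=2y\operatorname{Im}e_3(w_1,\dots,w_N).$$

For $H$, put $s_i=x_i^2$ and $b_i=\operatorname{Im}w_i=y/(s_i+y^2)$. Then

$$\frac{\partial_i^2H}H=\frac{(4s_i\partial_{s_i}^2+6\partial_{s_i})\Delta(s)}{\Delta(s)} .$$

As functions of $s$, we have $\chi=y^2/(s+y^2)$ and $s\chi=y^2-y^2\chi$. So $\chi[s_i,s_j]=-b_ib_j$ and $(s\chi)[s_i,s_j,s_k]=-y\,b_ib_jb_k$. Altogether,

$$\sum_i\chi_iV_i=-8y\,e_3(b_1,\dots,b_N)-6\,e_2(b_1,\dots,b_N)-2y\operatorname{Im}e_3(w_1,\dots,w_N).$$

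The terms with a repeated index in $m^3$ and in $b^3$ contribute $O(|m|^2/y)$, and $e_2=O(|m|^2)$. The right side is therefore

$$-y\Big[\frac43b^3+\frac13(3a^2b-b^3)\Big]+O(|m|^2)=-y\,b\,(a^2+b^2)+O(|m|^2).\qquad∎$$

## Appendix B: The number of particles near the boundary

For determinantal processes with a Hermitian kernel, particle counts are sums of independent Bernoulli variables [17]. Our kernel is not Hermitian, so we count sign changes instead, as in the classical theory of Chebyshev systems. It suffices to show that the polynomial $\mathbb E\,\zeta^{\mathcal N(r)}$ has only real nonpositive zeros.

By (6), $\det[q_k(x_i)]>0$ on $\mathcal C$. A nontrivial real combination of the $q_k$ therefore has at most $N-1$ zeros in $(0,\infty)$.

Let $\psi=\zeta$ on $(0,r]$ and $\psi=1$ on $(r,\infty)$. By Andréief's identity,

$$\mathbb E\,\zeta^{\mathcal N(r)}=\det_{j,k}\int_0^\infty\psi(x)\,x^{j-1}q_k(x)\,dx .$$

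Suppose that this vanishes for some $\zeta\ne0$. Then there is a nontrivial complex combination $q$ of the $q_k$ such that $\psi q$ is orthogonal to all polynomials of degree less than $N$. For all but finitely many angles $\vartheta$, the real function $\operatorname{Re}(e^{i\vartheta}\psi q)$ has finitely many zeros. By orthogonality it must change sign at least $N$ times.

Let $n_1(\vartheta)$ and $n_2(\vartheta)$ count the sign changes of $\operatorname{Re}(e^{i\vartheta}q)$ on $(0,r)$ and on $(r,\infty)$. For all but finitely many $\vartheta$,

$$N\le n_1(\vartheta+\arg\zeta)+n_2(\vartheta)+\mathbf 1\{\operatorname{Re}(e^{i\vartheta}\psi q)\text{ changes sign at }r\}.$$

We average over $\vartheta\in[0,2\pi)$, which removes the shift in $n_1$.

If $q(r)=0$, then $n_1+n_2\le N-2$, and we obtain the contradiction $N\le N-1$. If $q(r)\ne0$, then $n_1+n_2\le N-1$ and the indicator has average $|\arg\zeta|/\pi$. This forces $|\arg\zeta|=\pi$, so $\zeta<0$. ∎

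## References

[1] L. Breiman, *First exit times from a square root boundary*, Proc. 5th Berkeley Symp. **2**, 9 (1966).

[2] T. Gautié, P. Le Doussal, S. N. Majumdar, G. Schehr, *Non-crossing Brownian paths and Dyson Brownian motion under a moving boundary*, arXiv:1905.08378.

[3] K. A. Muttalib, *Random matrix models with additional interactions*, J. Phys. A **28**, L159 (1995).

[4] A. Borodin, *Biorthogonal ensembles*, Nucl. Phys. B **536**, 704 (1998).

[5] A. B. J. Kuijlaars, L. D. Molag, *The local universality of Muttalib–Borodin biorthogonal ensembles with parameter θ = 1/2*, Nonlinearity **32**, 3023 (2019).

[6] D. Wang, L. Zhang, *A vector Riemann–Hilbert approach to the Muttalib–Borodin ensembles*, J. Funct. Anal. **282**, 109380 (2022).

[7] D. S. Dean, S. N. Majumdar, *Large deviations of extreme eigenvalues of random matrices*, Phys. Rev. Lett. **97**, 160201 (2006).

[8] P. L. Ferrari, B. Vető, *The hard-edge tacnode process for Brownian motion*, arXiv:1608.00394.

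[9] T. Gautié, N. R. Smith, *Constrained non-crossing Brownian motions, fermions and the Ferrari–Spohn distribution*, arXiv:2011.12995.

[10] P. Bourgade, L. Erdős, H.-T. Yau, J. Yin, *Fixed energy universality for generalized Wigner matrices*, Comm. Pure Appl. Math. **69**, 1815 (2016).

[11] B. Eynard, J. Zinn-Justin, *The O(n) model on a random surface: critical points and large order behaviour*, Nucl. Phys. B **386**, 558 (1992).

[12] P. Bourgade, K. Mody, M. Pain, *Optimal local law and central limit theorem for β-ensembles*, Commun. Math. Phys. **390**, 1017 (2022).

[13] P. Bourgade, L. Erdős, H.-T. Yau, *Universality of general β-ensembles*, Duke Math. J. **163**, 1127 (2014).

[14] A. Aggarwal, J. Huang, *Edge statistics for lozenge tilings of polygons, II: Airy line ensemble*, arXiv:2108.12874.

[15] D. J. Grabiner, *Brownian motion in a Weyl chamber, non-colliding particles, and random matrices*, Ann. Inst. H. Poincaré Probab. Stat. **35**, 177 (1999).

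[16] C. J. Preston, *A generalization of the FKG inequalities*, Commun. Math. Phys. **36**, 233 (1974).

[17] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág, *Determinantal processes and independence*, Probab. Surv. **3**, 206 (2006).
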